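\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\C{\mathbb C}
\def\R{\mathbb R}
\DeclareMathOperator{\spect}{spect}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\def\dpol{d_{\rm pol}}
\def\drat{d_{\rm rat}}

\begin{document}
\title[Spectral certificates of minimal realization]
{Spectral certificates of minimal realization:
degree bounds and obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L$ be a realization matrix with $n$ states, $m$ inputs and $m$
outputs. Alpay and Lewkowicz observed that $L$ is minimal if, for some
scalar polynomial or rational function $\psi$, the matrix $\psi(L)$
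shares no eigenvalue with its state submatrix. We call such a $\psi$ a
certificate.

Whenever a certificate exists, there is a polynomial one of degree at
most $m$. For all $n$ and $m$, some real normal $L$ requires degree $m$.
For rational certificates the worst-case degree lies between
$\min(n,\lfloor m/2\rfloor+1)$ and $\min(n,m)$, but is at most
$\log_2\min(n,m)+2$ when the eigenvalues of $L$ are distinct.

A minimal realization need not have a certificate. We give an invariant
subspace condition which decides existence when the second invariant
factor of $L$ has degree at most two, and show that two cannot be replaced
by three. For general $L$ with rational entries, deciding existence is
equivalent to symbolic determinant identity testing.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider an $m\times m$-valued rational function with a state space
realization
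\begin{equation}\label{eq:real}
F(s)=C(sI-A)^{-1}B+D,\qquad
L=\left(\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right)
\in\C^{(n+m)\times(n+m)},
\end{equation}
where $A$ is $n\times n$ and $n,m\geq1$. The realization is {\em minimal}
if $F$ has no realization with fewer states.

Write $\C^{n+m}=X\oplus U$ according to the partition in \eqref{eq:real},
and let $P$ be the projection onto the state space $X$ along $U$. By the
Popov--Belevitch--Hautus (PBH) tests, see e.g.\ \cite[Section 6.2]{Ka},
$L$ is minimal if and only if
\begin{equation}\label{eq:PBH}
\ker(L-\mu I)\cap X=\{0\},\qquad \ran(L-\mu I)+U=\C^{n+m}
\qquad\forall\mu\in\spect(L).
\end{equation}

Let $\psi$ be a scalar rational function with no pole in $\spect(L)$.
Then $\psi(L)$ is again a realization matrix, with state submatrix
$A_\psi:=P\psi(L)|_X$. We call $\psi$ a {\em certificate} for $L$ if
\begin{equation}\label{eq:cert}
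\spect(A_\psi)\cap\spect(\psi(L))=\emptyset,
\end{equation}
and we call $L$ {\em certifiable} if it has one.

Alpay and Lewkowicz proved that a certifiable realization is minimal
\cite[Proposition 1.3]{AL}. They also gave a minimal realization for which
$\psi(s)=s$ fails while a quadratic polynomial succeeds
\cite[Example 5.2]{AL}. This raises two questions: how large must the
degree of a certificate be, and which minimal realizations have one?

The degree of a rational function is the larger of the degrees of its
coprime numerator and denominator. For certifiable $L$, let $\dpol(L)$ and
$\drat(L)$ be the least degrees of a polynomial and of a rational
certificate. The Cayley--Hamilton argument in \cite{AL} gives
$\drat(L)\leq\dpol(L)\leq n+m-1$. The first of our three main results
gives the exact bound, which does not depend on the number of states.

\begin{theorem}\label{Th:pol}
Let $n,m\geq1$.
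\begin{itemize}
\item[(i)] Every certifiable $L$ in \eqref{eq:real} satisfies
$\dpol(L)\leq m$.
\item[(ii)] There is a real, normal, certifiable $L$ with distinct
eigenvalues such that
\[
\dpol(L)=m\qquad\text{and}\qquad\drat(L)=1.
\]
For this $L$, every polynomial $\psi$ of degree less than $m$ satisfies
$\spect(A_\psi)\subset\spect(\psi(L))$.
\end{itemize}
\end{theorem}

Thus rational functions may do much better than polynomials. Our second
result shows that they lower the worst-case degree exponentially when the
eigenvalues are distinct, while in general a linear lower bound remains.
As in \cite{AL}, $\alpha(A)$ stands for the maximal geometric multiplicity
of an eigenvalue of $A$.

\begin{theorem}\label{Th:rat}
Let $n,m\geq1$.
\begin{itemize}
\item[(i)] Every certifiable $L$ in \eqref{eq:real} satisfies
$\drat(L)\leq\min(n,m)$.
\item[(ii)] There is a real certifiable $L$ with
\[
\drat(L)\geq\min\left(n,\lfloor m/2\rfloor+1\right).
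\]
\item[(iii)] If $m$ is even and $n=3m+2$, the realization in {\rm (ii)}
can be chosen with $\alpha(A)=m$.
\item[(iv)] If $L$ is certifiable and has distinct eigenvalues, then
\[
\drat(L)\leq\lfloor\log_2\min(n,m)\rfloor+2.
\]
\end{itemize}
\end{theorem}

In particular, (i) is sharp up to a factor of two for all $n,m$, and is
exactly sharp for $m\geq2n-2$.

The question of existence requires more notation. For a square matrix $Z$,
let $\chi_1(Z),\chi_2(Z),\ldots$ be its invariant factors, ordered so that
$\chi_1$ is the minimal polynomial and $\chi_{j+1}$ divides $\chi_j$. Thus
$\deg\chi_2(Z)$ is the sum, over the eigenvalues, of the size of the second
largest Jordan block. It is zero exactly when $Z$ is non-derogatory. We
call $F$ {\em irreducible} if no subspace of $\C^m$, other than $\{0\}$
and $\C^m$, is invariant under all the values $F(s)$.

\begin{theorem}\label{Th:exist}
For a minimal realization $L$ in \eqref{eq:real}, consider the following
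statements.
\begin{itemize}
\item[(a)] $L$ is certifiable.
\item[(b)] For every $\mu\in\spect(L)$ and every $L$-invariant subspace $M$,
\begin{equation}\label{eq:Hall}
\dim P(L-\mu I)M\geq\dim(M\cap X).
\end{equation}
\end{itemize}
Then:
\begin{itemize}
\item[(i)] {\rm (a)} implies {\rm (b)}. If $\deg\chi_2(L)\leq2$, then
{\rm (b)} implies {\rm (a)}.
\item[(ii)] If $L$ is non-derogatory and $F$ is irreducible, then
{\rm (a)} holds.
\item[(iii)] There is a real minimal $L$ with $n=3$, $m=4$,
$\deg\chi_2(L)=3$ and $F$ irreducible, which satisfies {\rm (b)} but not
{\rm (a)}.
\item[(iv)] For minimal $L$ with rational entries, deciding {\rm (a)} is
polynomial-time equivalent to Edmonds' problem, that is, to deciding
whether the span of given square matrices over $\mathbb Q$ contains a
non-singular matrix.
\end{itemize}
\end{theorem}

Section \ref{sec:motiv} relates these results to earlier work. Theorems
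\ref{Th:pol}, \ref{Th:rat} and \ref{Th:exist} are proved in Sections
\ref{sec:pol}, \ref{sec:rat} and \ref{sec:exist}, respectively.

\section{Motivation}\label{sec:motiv}

We describe the context of the results and the origin of the tools.
\medskip

{\bf 1. Scalar and matrix-valued functions.}\quad
For $m=1$, the function $\psi(s)=s$ certifies every minimal realization,
see \cite[Proposition 2.2]{AL} and the attribution there. For $m\geq2$ we
know of no earlier degree bound other than $n+m-1$, and of no earlier
criterion for existence. The next example shows that minimality alone is
not enough.

\begin{example}\label{Ex:tri}
A minimal realization of
$F(s)=\left(\begin{smallmatrix}1/s&1/(s-2)\\0&1/s\end{smallmatrix}\right)$
is
\[
L={\footnotesize\left(\begin{array}{ccc|cc}
0&0&0&1&0\\0&2&0&0&1\\0&0&0&0&1\\ \hline
1&1&0&0&0\\0&0&1&0&0\end{array}\right)}.
\]
The subspace $M={\rm span}(e_1,e_2,e_4)$ is invariant, and
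$(L-2I)M\subset{\rm span}(e_1,e_4)$. Hence $2\in\spect(L)$, and for every
$\psi$ the matrix $A_\psi-\psi(2)I$ maps ${\rm span}(e_1,e_2)$ into
${\rm span}(e_1)$. So $L$ has no certificate.

Since $D=0$, this answers in the negative the question at the end of
\cite[Section 2]{AL}. The argument applies to every scalar matrix $D$, so
condition (iii) of \cite[Theorem 1.2]{AL}, as stated, is not necessary for
minimality. We make no use of that theorem.
\qed
\end{example}

{\bf 2. Squaring down.}\quad
By \cite[Proposition 1.1]{AL}, a minimal realization can be compressed to
$\alpha(A)$ inputs and outputs, and to no fewer, without losing
minimality. Theorem \ref{Th:rat}(iii) shows that a degree linear in $m$
may be required even when no further compression is possible.
\medskip

{\bf 3. Polynomial identity testing.}\quad
Hu, van Melkebeek and Morgan \cite{HMM} determined the polynomial
relations among the values, at fixed distinct points, of rational functions
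of bounded degree. They also showed that such evaluation is equivalent to
the generator of Shpilka and Volkovich \cite{SV}. For diagonalizable
matrices, Lemma \ref{L:Cauchy} below follows from \cite[Corollary 5]{HMM};
our proof also covers Jordan blocks. The determinant of the matrix
\eqref{eq:Hankel} is a relation of this kind, classical in rational
interpolation. Lemma \ref{L:path} is the halving argument of Jansen, Qiao
and Sarma \cite[Lemma 1]{JQS}, applied to the length of a product rather
than to its number of variables.
\medskip

{\bf 4. Spaces of matrices.}\quad
For a linear space $\mathcal S$ of matrices, put
\begin{equation}\label{eq:rhotau}
\rho(\mathcal S)=\max_{S\in\mathcal S}\rank S,\qquad
\tau(\mathcal S)=\min_N\left(\codim N+\dim\mathcal SN\right).
\end{equation}
Here $N$ runs over the subspaces of the domain, and $\mathcal SN$ is the
span of all $SN$. Clearly $\rho\leq\tau$. The number $\tau$ is the
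non-commutative rank \cite{FR}. Equality holds for pencils, and for spaces
spanned by rank one matrices, where it is the linear matroid intersection
theorem. It fails for the $3\times3$ skew-symmetric matrices, see \cite{Lo}.

Lemma \ref{L:minmax} determines the matrices $Z$ for which equality holds
for all spaces $\Gamma\C[Z]\Delta$. When $Z$ has distinct eigenvalues it
reduces to the rank one theorem. Its induction is a reduction of the kind
used for primitive spaces in \cite{AtL}. Edmonds' problem goes back to
\cite{Ed}; its connection with circuit lower bounds is due to \cite{KI}.
\medskip

{\bf 5. Fixed modes.}\quad
An eigenvalue which violates \eqref{eq:cert} for every $\psi$ resembles a
fixed mode in decentralized control. Condition \eqref{eq:Hall} plays the
part of the rank test of Anderson and Clements \cite{AC}.

\section{Polynomial certificates}\label{sec:pol}

This section contains the proof of Theorem \ref{Th:pol}. We say that
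$\psi$ {\em separates} $\mu\in\spect(L)$ if $A_\psi-\psi(\mu)I$ is
non-singular. By the spectral mapping theorem, $\psi$ is a certificate if
and only if it separates every eigenvalue. The eigenvalues may be treated
one at a time.

\begin{lemma}\label{L:generic}
Let $a\geq1$ and $b\geq0$. Suppose that each eigenvalue of $L$ is separated
by some $p/q$ with $\deg p\leq a$ and $\deg q\leq b$. Then $L$ has a
certificate of this form which is injective on $\spect(L)$.
\end{lemma}

\begin{proof}
Consider the pairs $(p,q)$ for which $q(L)$ is non-singular. Separation of
a given eigenvalue is a Zariski open condition on their coefficients, and
it is non-empty by assumption. So is injectivity on the spectrum, which
holds for $p/q=s$. Finitely many non-empty Zariski open subsets of a
vector space have a common point.
\end{proof}

When treating a single eigenvalue we may assume that $\mu=0$ and
$\psi(0)=0$. Indeed, one can replace $L$ by $L-\mu I$ and $\psi(s)$ by
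$\psi(s+\mu)-\psi(\mu)$, which has the same degree. Then
$\psi(s)=s\phi(s)$ and
\begin{equation}\label{eq:factor}
A_\psi=P\phi(L)L|_X=PL\phi(L)|_X.
\end{equation}
If this matrix is non-singular, then $L$ is injective on $X$ and $PL$ maps
onto $X$. This is \eqref{eq:PBH}, and it is the reason why a certifiable
realization is minimal.

The upper bounds rest on the following fact about the algebra $\C[Z]$ of
polynomials in a matrix $Z$.

\begin{lemma}\label{L:Cauchy}
Let $h$ be a non-zero homogeneous polynomial function of degree $k$ on
$\C[Z]$. Then there is a polynomial $q$ of degree at most $k$ such that
$q(Z)$ is non-singular and $h(q(Z)^{-1})\neq0$.
\end{lemma}

\begin{proof}
For $k=0$ take $q=1$. For $k\geq1$, let $\tilde h$ be the symmetric
$k$-linear form with $\tilde h(T,\ldots,T)=h(T)$. Define a linear
functional on $\C[x_1,\ldots,x_k]$ by
\[
\Lambda(x_1^{a_1}\cdots x_k^{a_k})=\tilde h(Z^{a_1},\ldots,Z^{a_k}).
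\]
It is non-zero and invariant under permutations of the variables, so it is
non-zero on some symmetric polynomial. The Schur polynomials $\sigma_\nu$,
indexed by partitions with at most $k$ parts, form a basis of the symmetric
polynomials in $k$ variables. Hence $\Lambda(\sigma_\nu)\neq0$ for some
$\nu$.

Take $q(s)=\prod_{i=1}^k(1-z_is)$ with the $z_i$ small. The Cauchy identity
\cite[Chapter I, (4.3)]{Ma} reads
\[
\prod_{j=1}^kq(x_j)^{-1}=\prod_{i,j=1}^k(1-z_ix_j)^{-1}
=\sum_\nu\sigma_\nu(x)\sigma_\nu(z).
\]
Apply $\Lambda$ to the coefficient of each monomial in $z$. By
multilinearity of $\tilde h$, the Taylor series of $h(q(Z)^{-1})$ at $z=0$
is $\sum_\nu\Lambda(\sigma_\nu)\sigma_\nu(z)$. This series is not zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:pol}]
(i) By Lemma \ref{L:generic}, it suffices to separate one eigenvalue, say
$\mu=0$, by a polynomial of degree at most $m$. Put $g=\dim\ker L\geq1$ and
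\[
V=\ran L,\qquad Z=L|_V,\qquad X_0=LX,\qquad U_0=U\cap V.
\]
By \eqref{eq:PBH}, $\dim X_0=n$ and $\dim U_0=m-g=\dim V/X_0$. Fix bases,
and for $T\in\C[Z]$ let $h(T)$ be the determinant of the map
$U_0\to V/X_0$ induced by $T$. (If $m=g$, then $h=1$.) This is a
homogeneous polynomial of degree $m-g$.

Let $\phi$ be a polynomial with $\phi(Z)$ non-singular. By
\eqref{eq:factor},
\begin{equation}\label{eq:dual}
s\phi(s)\ \text{separates }0
\iff\phi(Z)X_0\cap U_0=\{0\}
\iff h(\phi(Z)^{-1})\neq0.
\end{equation}
As $L$ is certifiable, some polynomial $s\phi(s)$ separates $0$. Adding a
small constant to $\phi$ preserves this and makes $\phi(Z)$ non-singular.
Hence $h\neq0$. Lemma \ref{L:Cauchy} and \eqref{eq:dual} now give a
separating polynomial $sq(s)$ of degree at most $m-g+1\leq m$.
\smallskip

(ii) Let $K=n+m-1$ and let $e_0,\ldots,e_K$ be an orthonormal basis. Define
\[
Le_0=0,\qquad Le_j=e_{j+1}\quad(1\leq j<K),\qquad Le_K=e_1.
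\]
This operator is normal. Its eigenvalues are $0$ and the $K$-th roots of
unity. Let $X$ be spanned by
\[
f_1=(e_0+e_1)/\sqrt2,\quad f_2=e_2,\quad\ldots,\quad f_n=e_n,
\]
and let $U=X^\perp$. In a real orthonormal basis extending
$f_1,\ldots,f_n$, the operator $L$ is a real normal realization matrix.

For $1\leq i\leq n$ and $1\leq j\leq m-1$ we have $2\leq i+j\leq K$, and
$L^jf_i$ is a multiple of $e_{i+j}$. So if $\psi$ is a polynomial of degree
less than $m$, then $A_\psi$ is triangular with constant diagonal
$\psi(0)$. Thus $\spect(A_\psi)=\{\psi(0)\}\subset\spect(\psi(L))$.

It remains to find a certificate of degree one. In each eigenvector of
$L$, exactly one of the coordinates along $e_0$ and $e_1$ is non-zero. In
vectors of $X$ these coordinates are equal, so $X$ contains no eigenvector.
Let $\Pi_\mu$ be the orthogonal eigenprojection of $\mu$, and take
$\psi(s)=(s-\mu)/(s-\mu-\epsilon)$. Then $\psi(\mu)=0$, and as
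$\epsilon\to0$ the matrix $A_\psi$ tends to $P(I-\Pi_\mu)|_X$, which is
positive definite. Hence $\psi$ separates $\mu$ for small $\epsilon\neq0$.
Lemma \ref{L:generic} gives $\drat(L)=1$, since constants are never
certificates. Finally, $\dpol(L)=m$ by (i).
\end{proof}

\section{Proof of Theorem \ref{Th:rat}}\label{sec:rat}

We begin with a construction of realizations from residues, which supplies
all the remaining examples.

\begin{lemma}\label{L:res}
Let $G(s)=\sum_jR_j/(s-\mu_j)$ be a finite sum, with the $\mu_j$ distinct
and $0\neq R_j\in\C^{m\times m}$. Assume that $\Sigma:=\sum_jR_j$ is
non-singular and that $n:=\sum_j\rank R_j-m\geq1$. Then there is a minimal
realization \eqref{eq:real}, in which $L$ is diagonalizable with
eigenvalues $\mu_j$ of multiplicities $\rank R_j$, with the following
properties.
\begin{itemize}
\item[(i)] $(sI-F(s))^{-1}=\Sigma^{-1}G(s)$.
\item[(ii)] A function $\psi$ which is injective on $\spect(L)$ separates
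$\mu_i$ if and only if
\[
\sum_{j\neq i}\frac{R_j}{\psi(\mu_j)-\psi(\mu_i)}
\]
induces a bijection from $\ker R_i$ to $\C^m/\ran R_i$.
\item[(iii)] If $\sum_{j\in J}\rank R_j=m$ and $\sum_{j\in J}R_j$ is
non-singular, then some polynomial separates all $\mu_j$ with $j\in J$.
\item[(iv)] If $G(\lambda)=0$ for some $\lambda\in\C$, then $\alpha(A)=m$.
\end{itemize}
For real data $L$ is real. For rational data it is rational and computable
in polynomial time.
\end{lemma}

\begin{proof}
Take full rank factorizations $R_j=\Gamma_j\Delta_j$. Let $\Gamma$ be the
block row of the $\Gamma_j$ and $\Delta$ the block column of the
$\Delta_j$. Put
\[
L=\diag(\mu_jI_{\rank R_j}),\qquad X=\ker\Gamma,\qquad U=\ran\Delta.
\]
Since $\Gamma\Delta=\Sigma$, these subspaces are complementary and
$I-P=\Delta\Sigma^{-1}\Gamma$. To obtain \eqref{eq:real}, write $L$ in a
basis of $X$ followed by the columns of $\Delta$. All this requires only
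Gaussian elimination over the field of the data. Each $\Gamma_j$ is
injective and each $\Delta_j$ is surjective, which is \eqref{eq:PBH}.

(i) Both sides equal the lower right block of $(sI-L)^{-1}$.

(ii) A vector $x=(x_j)$ belongs to $\ker(A_\psi-\psi(\mu_i)I)$ if and only
if, for some $u\in\C^m$,
\[
\sum_j\Gamma_jx_j=0\qquad\text{and}\qquad
(\psi(\mu_j)-\psi(\mu_i))x_j=\Delta_ju\quad\text{for all }j.
\]
In this system $x$ and $u$ determine each other. Eliminating $x_j$ for
$j\neq i$ leaves
\[
\Delta_iu=0,\qquad
\Gamma_ix_i+\sum_{j\neq i}\frac{R_ju}{\psi(\mu_j)-\psi(\mu_i)}=0.
\]
Now use $\ker\Delta_i=\ker R_i$ and $\ran\Gamma_i=\ran R_i$.

(iii) The submatrices $\Gamma_J$ and $\Delta_J$ are square and
non-singular. Let $\psi(\mu_j)$ be $0$ for $j\in J$ and $1$ otherwise.
Suppose that $\Gamma x=0$ and $\psi(L)x=\Delta u$. Then $\Delta_Ju=0$, so
$u=0$. Hence $x$ is supported on $J$, and so $x=0$.

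(iv) The $m$-dimensional space $(L-\lambda I)^{-1}U$ lies in $X$, and
$P(L-\lambda I)$ annihilates it. Thus $\alpha(A)\geq m$. The reverse
inequality follows from controllability.
\end{proof}

The logarithmic bound uses the following lemma, adapted from \cite{JQS}.
A {\em path polynomial of length $\ell$} is a scalar product
\[
h(y)=T_0Y_1T_1\cdots Y_\ell T_\ell,
\]
where the $T_i$ are constant matrices, the $Y_i$ are diagonal matrices of
variables $y_a$, and no variable occurs twice.

\begin{lemma}\label{L:path}
Attach distinct numbers $\mu_a$ to the variables $y_a$. If $h$ is a
non-zero path polynomial of length $\ell<2^r$, then the substitution
\begin{equation}\label{eq:subst}
y_a=\sum_{i=1}^r\frac{c_i}{\mu_a-t_i}
\end{equation}
turns $h$ into a non-zero rational function of the $c_i$ and $t_i$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $\ell=0$ being trivial. For $\ell\geq1$,
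choose a variable $y_b$ in $Y_{\lceil\ell/2\rceil}$ on which $h$ depends.
Then $\partial h/\partial y_b$ is a product of two non-zero path
polynomials, each of length at most $\lfloor\ell/2\rfloor<2^{r-1}$. By
induction it is non-zero at some point $y$ of the form \eqref{eq:subst}
with $r-1$ terms. Hence $h(y+\beta e_b)\neq0$ for some $\beta\in\C$. With
$c_r=\beta(\mu_b-t_r)$, the $r$-th term in \eqref{eq:subst} tends to
$\beta e_b$ as $t_r\to\mu_b$. The claim follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:rat}]
(i) The bound $m$ follows from Theorem \ref{Th:pol}. For the bound $n$,
let $0$ be an eigenvalue. By \eqref{eq:factor}, $h(T)=\det(PLT|_X)$ is a
non-zero homogeneous polynomial of degree $n$ on $\C[L]$. By Lemma
\ref{L:Cauchy}, some $s/q(s)$ with $\deg q\leq n$ separates $0$. Now apply
Lemma \ref{L:generic}.
\smallskip

(ii) Let $k=\min(n-1,\lfloor m/2\rfloor)$. We need an example with
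$\drat(L)>k$. For $k=0$, use Theorem \ref{Th:pol}(ii). For $k\geq1$ put
\[
g=m-k\geq k,\qquad K=n+k\geq2k+1,
\]
and
\[
\omega(s)=\prod_{j=1}^K(s-j),\qquad w_j=\frac1{\omega'(j)},\qquad
v(s)=(1,s,\ldots,s^{k-1})^T.
\]
Summing the residues of $f/\omega$ gives
\begin{equation}\label{eq:sum}
\sum_{j=1}^Kw_jf(j)=0\qquad\text{for every polynomial $f$ with }
\deg f\leq K-2.
\end{equation}
Let $E=\left(\begin{smallmatrix}I_k\\0\end{smallmatrix}\right)
\in\R^{g\times k}$. The vectors $v(j)$ span $\R^k$, so there are
$a_j,b_j\in\R^g$ with
\[
\sum_{j=1}^Ka_jv(j)^T=E,\qquad\sum_{j=1}^Kjw_jv(j)b_j^T=E^T.
\]
Take $\mu_j=j$ for $0\leq j\leq K$, and
\[
R_0=\begin{pmatrix}I_g&0\\0&0\end{pmatrix},\qquad
R_j=\begin{pmatrix}\epsilon a_j\\ jw_jv(j)\end{pmatrix}
\begin{pmatrix}\epsilon b_j^T&v(j)^T\end{pmatrix}\quad(1\leq j\leq K).
\]
Since $2k-1\leq K-2$, it follows from \eqref{eq:sum} that
\[
\Sigma=\begin{pmatrix}I_g+O(\epsilon^2)&\epsilon E\\
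\epsilon E^T&0\end{pmatrix}.
\]
The Schur complement of the upper left block is
$-\epsilon^2(I_k+O(\epsilon^2))$. Fix $\epsilon>0$ so small that $\Sigma$
is non-singular. The ranks of the $R_j$ add up to $g+K=n+m$, so Lemma
\ref{L:res} gives a real $L$ of the required size.

Let $J$ consist of $0$ and any $k$ other indices. Then $\sum_{j\in J}R_j$
is a product of two block triangular matrices, whose diagonal blocks are
$I_g$ and scaled Vandermonde matrices. It is therefore non-singular. By
Lemmas \ref{L:res}(iii) and \ref{L:generic}, $L$ is certifiable.

Suppose that $\drat(L)\leq k$. By Lemma \ref{L:generic} there is a
certificate of degree at most $k$ which is injective on the spectrum.
After subtracting a constant, it has the form
\[
\psi(s)=\frac{sp(s)}{q(s)},\qquad p\neq0,\quad\deg p\leq k-1,\quad
\deg q\leq k.
\]
For $i=0$, the map in Lemma \ref{L:res}(ii) is the $k\times k$ Hankel
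matrix
\begin{equation}\label{eq:Hankel}
H=\sum_{j=1}^Kw_j\frac{q(j)}{p(j)}\,v(j)v(j)^T.
\end{equation}
Let $\mathbf p$ be the coefficient vector of $p$, so that
$v(j)^T\mathbf p=p(j)$. The entries of $q(s)v(s)$ have degree at most
$2k-1$, so by \eqref{eq:sum}
\[
H\mathbf p=\sum_{j=1}^Kw_jq(j)v(j)=0.
\]
Thus $\psi$ does not separate $0$, a contradiction.
\smallskip

(iii) Let $m=2k$ and $K=2k+2$, and define $\omega$, $w_j$ and $v$ as above.
Take
\[
G(s)=\begin{pmatrix}\gamma_0(s)I_k&\gamma_1(s)I_k\\
\gamma_2(s)I_k&W(s)\end{pmatrix},
\]
where
\[
\gamma_i(s)=\frac{s-\frac12}{(s+2i)(s+2i+1)},\qquad
W(s)=\frac{s(s-\frac12)}{\omega(s)}\,v(s)v(s)^T.
\]
All poles are simple, and different blocks have different poles. Since
$W(s)=O(s^{-2})$ at infinity,
$\Sigma=\left(\begin{smallmatrix}I&I\\I&0\end{smallmatrix}\right)$. The
ranks of the residues add up to $6k+K$, so $n=3m+2$. Also $G(\frac12)=0$,
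so $\alpha(A)=m$.

Lemma \ref{L:res}(iii) applies to a pole of $\gamma_1$ together with a
pole of $\gamma_2$. It also applies to a pole of $\gamma_0$ together with
any $k$ poles of $W$. Hence $L$ is certifiable. At the eigenvalue $0$, the
argument in (ii) yields the matrix \eqref{eq:Hankel} with $w_j$ replaced
by $(j-\frac12)w_j$. This matrix again annihilates $\mathbf p$, because
$2k\leq K-2$. So $\drat(L)>k$.
\smallskip

(iv) Let the eigenvalues be $\mu_0=0,\mu_1,\ldots,\mu_K$. By Lemma
\ref{L:generic}, it suffices to separate $0$ by a function of the stated
degree. In an eigenbasis of $L$, write
\[
P=(p_{ab})_{a,b=0}^K=\begin{pmatrix}p_{00}&\xi\\ \zeta&P'\end{pmatrix}.
\]
If $\psi(0)=0$, put $y_a=1-\psi(\mu_a)$ and $Y=\diag(y_1,\ldots,y_K)$.
Since $\ran P=X$, we have $\det A_\psi=f(y)$, where
$f(y):=\det(I-P\diag(1,Y))$. As $L$ is certifiable, $f$ is not the zero
polynomial. For small $y$, taking a Schur complement gives
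\begin{equation}\label{eq:walks}
f(y)=\det(I-P'Y)\Big(1-p_{00}
-\sum_{\ell\geq1}\xi Y(P'Y)^{\ell-1}\zeta\Big).
\end{equation}
If $p_{00}\neq1$, then $f(0)\neq0$, and $s/(s-\eta)$ separates $0$ for
small $\eta\neq0$.

Assume that $p_{00}=1$. Draw an arc $a\to b$ whenever $p_{ab}\neq0$. The
$\ell$-th term of the series in \eqref{eq:walks} is a sum over the walks
\[
0=a_0\to a_1\to\cdots\to a_\ell\to0,\qquad a_1,\ldots,a_\ell\neq0.
\]
Such walks exist, since $f\neq0$. Let $\ell\geq1$ be the least value for
which there is one, and let $h$ be the corresponding term.

In every walk with this $\ell$, the vertex $a_i$ is at distance exactly
$i$ from $0$, for otherwise the walk could be shortened. Hence different
walks contribute different monomials, and $h$ is a non-zero path
polynomial of length $\ell$. Its factor $Y_i$ carries the vertices at
distance $i$ from $0$.

Along such a walk $p_{a_ia_{i+1}}\neq0$, while $p_{a_ia_j}=0$ for $j>i+1$.
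So the rows $a_0,\ldots,a_{\ell-1}$ and the columns $a_1,\ldots,a_\ell$
form a non-singular triangular submatrix, both in $P$ and in $I-P$. These
matrices have ranks $n$ and $m$, so $\ell\leq\min(n,m)$.

Let $r=\lfloor\log_2\ell\rfloor+1$. By Lemma \ref{L:path} there is a
function $\theta(s)=\sum_{i=1}^rc_i/(s-t_i)$, with no pole in $\spect(L)$,
such that $h(y)\neq0$ for $y_a=\theta(\mu_a)$. By \eqref{eq:walks},
\[
f(\epsilon y)=-\epsilon^\ell h(y)+O(\epsilon^{\ell+1}).
\]
Fix $\epsilon$ with $f(\epsilon y)\neq0$. For small $\eta\neq0$ the
function
\[
\psi(s)=\frac{s}{s-\eta}\,(1-\epsilon\theta(s))
\]
separates $0$, and its degree is at most $r+1$.
\end{proof}

\section{Existence of certificates}\label{sec:exist}

The proof of Theorem \ref{Th:exist} starts from a result in matrix theory
which may be useful elsewhere.

\begin{lemma}\label{L:minmax}
For a square matrix $Z$, the following are equivalent.
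\begin{itemize}
\item[(i)] $\deg\chi_2(Z)\leq2$.
\item[(ii)] For all matrices $\Gamma,\Delta$ of compatible sizes,
\begin{equation}\label{eq:minmax}
\max_{\phi\in\C[s]}\rank\Gamma\phi(Z)\Delta
=\min_{ZM\subset M}\left(\dim\Gamma M+\codim\Delta^{-1}M\right),
\end{equation}
where $\Delta^{-1}M$ is the preimage of the subspace $M$.
\end{itemize}
The inequality $\leq$ in \eqref{eq:minmax} holds for every $Z$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\Gamma\C[Z]\Delta$. In the notation \eqref{eq:rhotau}, the
left side of \eqref{eq:minmax} is $\rho(\mathcal S)$. The right side is
$\tau(\mathcal S)$: given $M$ take $N=\Delta^{-1}M$, and given $N$ take
$M=\C[Z]\Delta N$. This proves the last assertion.
\smallskip

(i) $\Longrightarrow$ (ii). We show that $\tau\leq\rho$ by induction on
the total number of rows and columns of the matrices in $\mathcal S$.

Suppose first that $\dim\mathcal S\leq2$, which includes the base case. By
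Kronecker's theorem \cite[Chapter XII]{Ga}, a pencil is equivalent to a
direct sum of a regular pencil and blocks of sizes $e\times(e+1)$ and
$(e+1)\times e$, with $e\geq0$, each of generic rank $e$. Taking for $N$
the sum of the domains of the $e\times(e+1)$ blocks gives $\tau\leq\rho$.

Now let $\dim\mathcal S\geq3$. Replace $(Z,\Delta,\Gamma)$ by its
controllable and observable part. This preserves the matrices
$\Gamma Z^j\Delta$, and hence $\mathcal S$. It also preserves (i). Indeed,
$(s-\lambda)^e$ divides $\chi_2(Z)$ if and only if
\[
\dim\left(\ker(Z-\lambda I)\cap\ran(Z-\lambda I)^{e-1}\right)\geq2.
\]
This dimension does not increase on restriction to an invariant subspace.
Quotients are handled by transposition.

Since $\deg\chi_1\geq\dim\mathcal S>\deg\chi_2$, some eigenvalue $\lambda$
has a unique largest Jordan block. For $\phi=\chi_1/(s-\lambda)$ we then
have $\phi(Z)=xy^T$, with $x$ a right and $y^T$ a left eigenvector. By the
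PBH tests, $u=\Gamma x$ and $v^T=y^T\Delta$ are non-zero. Thus
$\mathcal S$ contains the rank one matrix $uv^T$.

Among the $S\in\mathcal S$ of rank $\rho$, consider the two Zariski open
conditions
\[
\rank\begin{pmatrix}S&u\end{pmatrix}=\rho+1,\qquad
\rank\begin{pmatrix}S\\ v^T\end{pmatrix}=\rho+1.
\]
No $S$ satisfies both, since $S+uv^T$ would then have rank $\rho+1$. Hence
one of them is never satisfied. If it is the first, compose $\Gamma$ with
the quotient map modulo $u$. If it is the second, restrict $\Delta$ to
$\ker v^T$.

In either case we obtain a space $\mathcal S'$ of the same form, with one
row or column fewer. Every $S$ of rank $\rho$ loses exactly one in rank,
and such $S$ are dense, so $\rho(\mathcal S')=\rho-1$. From
\eqref{eq:rhotau} and the induction hypothesis,
$\tau(\mathcal S)\leq\tau(\mathcal S')+1=\rho$.
\smallskip

(ii) $\Longrightarrow$ (i). Suppose that a cubic $\pi$ divides
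$\chi_2(Z)$, and let $\mathcal R=\C[s]/(\pi)$. Then $Z$ has an invariant
subspace on which it acts as multiplication by $s$ on $\mathcal R^2$. Let
the columns of $\Delta$ be the following elements of this subspace:
\[
f_1=(1,0),\qquad f_2=(0,1),\qquad f_3=(s,s^2).
\]
Let $\kappa:\mathcal R\to\C$ be the coefficient of $s^2$. On
$\mathcal R^2$ put $\Gamma x=(\kappa(\det(f_i,x)))_{i=1}^3$, and extend
$\Gamma$ linearly to the whole space. Then
\[
\Gamma\phi(Z)\Delta=\big(\kappa(\phi\det(f_i,f_j))\big)_{i,j=1}^3.
\]
The determinants above the diagonal are $1$, $s^2$ and $-s$, and the
pairing $\kappa(ab)$ on $\mathcal R$ is non-degenerate. Hence $\mathcal S$
consists of all $3\times3$ skew-symmetric matrices, and $\rho=2$. This
space maps each line onto a plane, and each plane onto $\C^3$, so $\tau=3$.
\end{proof}

\begin{lemma}\label{L:irr}
Let $L$ be minimal and $F$ irreducible. Then \eqref{eq:Hall} holds for
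every invariant subspace $M$ and every eigenvalue $\mu$ of geometric
multiplicity one.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:Hall} fails. The invariant subspace
$M'=(L-\mu I)M$ has codimension at most one in $M$. Therefore
\[
\dim(M\cap X)-1\leq\dim(M'\cap X)\leq\dim PM'\leq\dim(M\cap X)-1,
\]
and equality holds throughout. Thus $X':=M'\cap X$ equals $PM'$ and has
codimension one in $M\cap X$. With $U'=M'\cap U$, it follows that
\[
M'=X'\oplus U',\qquad M=(M\cap X)\oplus U'.
\]
Invariance of $M'$ means that $AX'+BU'\subset X'$ and $CX'+DU'\subset U'$.
Hence $F(s)U'\subset U'$, so $U'=\{0\}$ or $U'=U$.

If $U'=\{0\}$, then $M$ is a non-zero invariant subspace inside $X$,
contrary to observability. If $U'=U$, then $X'$ is a proper $A$-invariant
subspace containing $\ran B$, contrary to controllability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:exist}]
(i) Fix $\mu\in\spect(L)$. In Lemma \ref{L:minmax} take $Z=L$ and
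$\Gamma=P(L-\mu I)$, and let $\Delta$ be the inclusion of $X$. By
\eqref{eq:factor}, the left side of \eqref{eq:minmax} equals $n$ if and
only if some polynomial separates $\mu$. The right side equals $n$ if and
only if \eqref{eq:Hall} holds for all invariant $M$. So separation of
$\mu$ always implies \eqref{eq:Hall} at $\mu$, and the converse holds when
$\deg\chi_2(L)\leq2$. Now apply Lemma \ref{L:generic}.
\smallskip

(ii) This follows from (i) and Lemma \ref{L:irr}.
\smallskip

(iii) Identify $\C^4$ with $\C^2\otimes\C^2$. Let $u_1,u_2$ be the
standard basis of $\C^2$, and put
\[
u_3=u_1+u_2,\qquad z=u_1\otimes u_1+u_2\otimes u_2,\qquad
\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Apply Lemma \ref{L:res} with $\mu_j=j$ and
\[
R_0=zz^T,\qquad R_j=(u_ju_j^T)\otimes\Omega\quad(j=1,2,3).
\]
The matrix $Q=R_1+R_2+R_3
=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\otimes\Omega$
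is skew-symmetric and non-singular. Hence
\[
\det\Sigma=(1+z^TQ^{-1}z)\det Q=\det Q\neq0.
\]
The ranks of the $R_j$ are $1,2,2,2$. So $n=3$ and
$\chi_2(L)=(s-1)(s-2)(s-3)$.

For $i=0$, the map in Lemma \ref{L:res}(ii) is given by a skew-symmetric
form on the three-dimensional space $\ker z^T$, so it is singular. By
Lemma \ref{L:generic}, $L$ is not certifiable.

To see that $F$ is irreducible, suppose that $F(s)U'\subset U'$ for all
$s$. Lemma \ref{L:res}(i) gives $R_jU'\subset\Sigma U'$ for all $j$. Since
$R_1+R_2=I\otimes\Omega$ is non-singular, $\Sigma U'=(I\otimes\Omega)U'$.
So $U'$ is invariant under the matrices $(u_ju_j^T)\otimes I$, which
generate the algebra $\C^{2\times2}\otimes I$. If $U'$ is neither $\{0\}$
nor $\C^4$, it must be $\C^2\otimes\xi$ for some $\xi\neq0$. But then
\[
z\in R_0U'\subset\C^2\otimes\Omega\xi,
\]
which is impossible, as $z$ is not an elementary tensor.

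Thus \eqref{eq:Hall} holds at $\mu=0$ by Lemma \ref{L:irr}. The sum of any
two of $R_1,R_2,R_3$ is non-singular, so the other eigenvalues are
separated, by Lemma \ref{L:res}(iii). As shown in (i), \eqref{eq:Hall}
holds for them too.
\smallskip

(iv) Condition \eqref{eq:cert} says that
$A_\psi\otimes I-I\otimes\psi(L)$ is non-singular. This matrix is linear
in $\psi$, and by Theorem \ref{Th:pol} it suffices to consider polynomials
of degree at most $m$. So (a) reduces to Edmonds' problem.

Conversely, let $S_1,\ldots,S_r\in\mathbb Q^{k\times k}$ be given. By
appending the negative of their sum, we may assume that $\sum_jS_j=0$.
Apply Lemma \ref{L:res} with $\mu_j=j$ and
\[
R_0=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\qquad
R_j=\begin{pmatrix}0&0\\I_k&S_j\end{pmatrix}\quad(1\leq j\leq r),\qquad
R_{r+1}=\begin{pmatrix}0&I_k\\0&0\end{pmatrix}.
\]
Here $\Sigma=\left(\begin{smallmatrix}I&I\\rI&0\end{smallmatrix}\right)$
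is non-singular. Lemma \ref{L:res}(iii), with $J=\{j,r+1\}$, shows that
every non-zero eigenvalue is separated. For $i=0$, the map in Lemma
\ref{L:res}(ii) is
\[
\sum_{j=1}^r\frac{S_j}{\psi(j)-\psi(0)}.
\]
Its coefficients range over all $r$-tuples of distinct non-zero numbers,
which are dense in $\C^r$. By Lemma \ref{L:generic}, $L$ is certifiable if
and only if the span of the $S_j$ contains a non-singular matrix.
\end{proof}

Two questions about rational certificates are not settled here. For
$m<2n-2$, the bounds in Theorem \ref{Th:rat}(i) and (ii) may differ, by a
factor of less than two. Also, we have no lower bound matching Theorem
\ref{Th:rat}(iv), and do not know whether a constant degree suffices for
certifiable $L$ with distinct eigenvalues.

\end{document}
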